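\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Does Error Accumulate in Stacked Graph Neural Networks? Sharp Bounds for Linear Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stacked graph neural network is a chain of simple modules, each trained with its own loss. Zhang, Zhu and Li showed that a linear module need not increase the graph reconstruction error, provided that this error is already small compared with an angle that measures non-commutativity. We remove both hypotheses and determine the worst case. For every symmetric propagation matrix and every input whose rank is at most the width, an optimal module multiplies the squared error by at most $9/8$. It does not increase the error at all if the smallest nonzero squared singular value of the input is at least the modulus of every negative eigenvalue. With suitable weights, a stack of any depth multiplies the squared error by at most $2$. The constant $9/8$, the threshold and the constant $2$ are all optimal, even for normalized adjacency matrices of connected graphs. In contrast, error does accumulate under exact greedy training: at depth $L$ and width $k$, the worst-case factor is $\Theta(\min\{L,k\})$. The cause is loss of rank, and a rank-preserving forward pass avoids it. Our bounds for optimal modules and for this forward pass extend to narrower widths.
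\end{abstract}

\section{Introduction}

Training a deep graph neural network (GNN) is expensive because the neighborhood on which a node depends grows quickly with depth. One remedy is to split the network into one-layer modules with separate losses \cite{L2GCN,SGNN}. This creates a risk that ordinary stacked networks do not have. A linear graph module sends features $X$ to $H=PXW$, where the propagation matrix $P$ is fixed. In general no choice of $W$ reproduces $X$, so a module may be forced to damage a good representation.

Zhang, Zhu and Li \cite{SGNN} studied this risk for their stacked graph neural network (SGNN), using the loss $\|P-HH^T\|$. Their main theorem gives weights that do not increase the loss. It requires that $XX^T$ and the residual $P-XX^T$ do not commute, and that the residual is small compared with a parameter $\delta$ measuring this non-commutativity. A second theorem treats the commuting case. For the usual normalized adjacency matrix, the smallness condition in their proof forces the Frobenius error of the whole $n\times n$ reconstruction to be at most $1$. Larger non-commuting residuals are not covered, and neither is the behavior of a deep stack on them.

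This paper treats all inputs and all depths. Our contributions are as follows.
\textbf{(1)} We prove that an optimal module multiplies the squared error by at most $9/8$, with no assumption on the residual. We also find the optimal threshold below which the error does not increase. It involves neither $\delta$ nor the dimensions.
\textbf{(2)} We give a forward training rule under which the squared error at most doubles, whatever the depth. Even end-to-end training cannot guarantee a smaller constant.
\textbf{(3)} We show that exact greedy training can lose a factor linear in the smaller of the depth and the width, and that this order is tight.
Table~\ref{table} summarizes the bounds.

\begin{table}[h]
\centering
\caption{Bounds on (output error$/\eps)^2$, where $\eps=\|P-XX^T\|$, the rank $r$ of $X$ is at most the width $k$, and $\sigma_r$ is the smallest nonzero singular value of $X$.}
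\label{table}
\begin{tabular}{llll}
\toprule
Result & Setting & Hypothesis & Bound\\
\midrule
\cite[Thm.~4.1]{SGNN} & one module & non-commuting, $\eps\le\delta\sigma_r^2/(2\sqrt r)$ & $1$\\
Theorem~\ref{one} & one module & none & $9/8$ (attained)\\
Theorem~\ref{threshold} & one module & $P\succeq-\sigma_r^2I$ (optimal constant) & $1$\\
Theorem~\ref{deep} & any depth, rank-preserving & none & $2$ (optimal)\\
Theorem~\ref{greedy} & depth $L$, exact greedy & none & $1+\min\{L,k\}$ (optimal order)\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\textbf{Linear and Layer-Wise Graph Networks:}
Graph auto-encoders \cite{GAE} combine a graph convolutional encoder \cite{GCN} with an inner-product decoder. Linear encoders are often competitive with nonlinear ones \cite{SGC,Salha}. Klepper and von Luxburg \cite{Klepper} noted that the possible outputs of a linear encoder depend only on the span of its input features, which is also our starting point. Layer-wise training of GNNs appears in \cite{L2GCN}, and SGNN \cite{SGNN} adds a backward phase. We know of no later improvement of the error bounds in \cite{SGNN}.

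\textbf{Subspace Iteration:}
A linear module performs one step of subspace iteration and then fits a positive semidefinite (PSD) matrix on the new subspace. When $P$ is PSD, it is known that such a step cannot lower the Ritz values. See \cite{Parlett} for the classical theory, and Nakatsukasa and Tang \cite[Eq.~(2.4) and Prop.~3.1]{NT} for a recent treatment from which this follows. We claim no novelty for non-accumulation in that case. Normalized adjacency matrices, however, are usually indefinite.

\textbf{Connections to Indefinite Approximation:}
A one-sided projection of a symmetric matrix can be symmetrized at the cost of a constant factor \cite{HMT}, but this does not give the sharp constants sought here. Goulart, Nakatsukasa and Rontsis \cite{GNR} bound the error of an approximate PSD projection through Ritz residuals. Jones and Anderson \cite{JA} observe that dominant negative eigenvalues can spoil a low-rank PSD projection, and they shift the matrix to prevent this. Chen et al.\ \cite{CNNP} study Nystr\"om approximation of indefinite matrices, with no PSD constraint on the output. In our problem $P$ cannot be shifted, the output must be PSD, and the benchmark is an arbitrary given input. Our analysis of greedy training borrows the exact-shift identity from Sorensen's implicitly restarted Arnoldi method \cite{Sorensen}.

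\section{Proposed Method}

Two questions guide the paper.
\begin{itemize}
\item[Q1:] \textit{How much accuracy can one module, or a whole stack, be forced to lose?}
\item[Q2:] \textit{Can modules that are trained one after another keep the loss this small?}
\end{itemize}
This section fixes notation and describes two training rules. Section~\ref{theory} answers both questions.

\subsection{Preliminary}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $x^+=\max\{x,0\}$. Throughout, $P\in\R^{n\times n}$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We call $P$ a \emph{GCN matrix} if $P=D^{-1/2}(A+I)D^{-1/2}$, where $A$ is the adjacency matrix of a connected simple unweighted graph and $D$ is the degree matrix of $A+I$. A GCN matrix has $\lambda_1=\|P\|_2=1$.

The input $X\in\R^{n\times d}$ has rank $r\ge1$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. Put
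\[
E=P-XX^T,\qquad \eps=\|E\|,\qquad \ell(H)=\|P-HH^T\|.
\]
A stack with widths $k_1,k_2,\dots$ computes $H_0=X$ and $H_t=PH_{t-1}W_t\in\R^{n\times k_t}$. Its end-to-end optimum at depth $t$ is
\[
\eps_t=\min_{W_1,\dots,W_t}\ell(H_t).
\]
For a single module we write $k=k_1$ and $o=\min\{r,k\}$. We use three spectral quantities:
\[
\beta=(-\lambda_n)^+,\qquad \nu^2=\sum_{\lambda_i<0}\lambda_i^2,\qquad \tau_k^2=\sum_{k<i\le r}(\lambda_i^+)^2 .
\]
Since $P\succeq E$, monotonicity of eigenvalues gives
\begin{equation}\label{basic}
\beta\le\|E\|_2,\qquad \beta\le\nu\le\eps .
\end{equation}
The term $\tau_k$ accounts for a narrow output, and \emph{it vanishes when $r\le k$}. Every $H\in\R^{n\times k}$, however it is produced, satisfies $\ell(H)^2\ge\nu^2+\tau_k^2$ (Lemma~\ref{fit} with $\cS=\R^n$).

Let $\cS$ be a subspace with orthonormal basis $U$. Its \emph{Ritz values} $\mu_1(\cS)\ge\mu_2(\cS)\ge\cdots$ are the eigenvalues of $U^TPU$. Its \emph{Ritz vectors} are the images under $U$ of corresponding orthonormal eigenvectors.

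\subsection{Exact Greedy Training}

Let all widths equal $k\ge r$. In \emph{exact greedy training}, each $W_t$ is a global minimizer of $\ell(PH_{t-1}W_t)$ with $H_{t-1}$ fixed. This is the first forward phase of \cite{SGNN}, solved exactly. If $(\mu_i,y_i)$ are the Ritz pairs of $\ran(PH_{t-1})$, then Lemma~\ref{fit} gives
\begin{equation}\label{greedyrule}
H_tH_t^T=\sum_i\mu_i^+\,y_iy_i^T .
\end{equation}
So the error $\hat\eps_t=\ell(H_t)$ does not depend on which minimizers are chosen.

\subsection{Rank-Preserving Forward Training}

Rule \eqref{greedyrule} discards every direction with a nonpositive Ritz value, and later modules cannot restore the lost rank. We keep these directions with a small weight $\xi>0$.

Allow arbitrary widths and put $\kappa_t=\min\{r,k_1,\dots,k_t\}$. Let $z_1,\dots,z_r$ be the Ritz vectors of $\cT_0=\ran(X)$, in order of decreasing Ritz value. Module $t$ proceeds as follows.
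\begin{enumerate}
\item Compute the Ritz pairs $(\mu_i,y_i)$ of $\cT_t=P^t\,\mathrm{span}\{z_1,\dots,z_{\kappa_t}\}$.
\item Let $H_t$ have the columns $\sqrt{\max\{\mu_i,\xi\}}\,y_i$, padded with zero columns to width $k_t$.
\item Set $W_t=(PH_{t-1})^\dagger H_t$.
\end{enumerate}
Since $\ran(H_t)=\cT_t\subseteq P\cT_{t-1}=\ran(PH_{t-1})$, we indeed have $H_t=PH_{t-1}W_t$. If no width is below $r$, then $\cT_t=\ran(PH_{t-1})$. In that case the only change from \eqref{greedyrule} is that Ritz values are clipped at $\xi$ instead of $0$.

\section{Theoretical Analysis}\label{theory}

We first recall the result to be improved. Let $U_o$ contain $o$ leading left singular vectors of $X$, and put $Q=U_oU_o^T-I/2$. For $\eps>0$, let $\theta_*$ be the angle between $EQ$ and $QE$ in the Frobenius inner product, and put $\delta=1-\cos(\theta_*/2)\in[0,1]$. For $r\le k$, Theorem~4.1 of \cite{SGNN}, with the constant from its proof, gives $\eps_1\le\eps$ when $E$ and $XX^T$ do not commute and
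\begin{equation}\label{old}
\eps\le\frac{\delta\sigma_r^2}{2\sqrt r}.
\end{equation}
For a GCN matrix we have $\sigma_r^2\le1+\eps$, so \eqref{old} implies $\eps\le1$.

\subsection{A Single Module}

Our first theorem makes no assumption on $X$.

\begin{theo}\label{one}
For every symmetric $P$, every $X$ and every $k$,
\[
\eps_1^2\le\tfrac98\,\eps^2+\tau_k^2 .
\]
In particular, $\eps_1\le\frac{3}{2\sqrt2}\eps$ when $r\le k$. Equality holds for $P=\left(\begin{smallmatrix}1&1\\1&-2\end{smallmatrix}\right)$ and $X=(1,0)^T$. The constant $9/8$ cannot be lowered even for GCN matrices with $r=k=3$.
\end{theo}

Thus a sufficiently wide module is never forced to raise the error by more than $6.1\%$. The next theorem says when even this loss disappears.

\begin{theo}\label{threshold}
If $\beta\le\sigma_o^2$, and in particular if $\|E\|_2\le\sigma_o^2$, then
\[
\eps_1^2\le\eps^2+\tau_k^2 .
\]
Conversely, for every $c>1$ there are a GCN matrix and an input with $r=k=3$ such that $\beta\le\eps\le c\,\sigma_o^2$ and $\eps_1>\eps$.
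\end{theo}

For $r\le k$ this is the conclusion of \cite[Thm.~4.1]{SGNN} under a weaker hypothesis. The non-commutativity assumption is gone, the radius in \eqref{old} grows by the factor $2\sqrt r/\delta$, and only the most negative eigenvalue of $P$ has to lie within that radius. The parameter $\delta$ is still useful, because it measures how much the error \emph{decreases}.

\begin{theo}\label{gain}
Suppose that $\eps>0$ and $\rho=\|E\|_2/\sigma_o^2\le1/2$. Put $\omega=(\sum_{o<i\le r}\sigma_i^4)^{1/2}$. Then
\[
\eps_1^2\le(\eps+\omega)^2-\frac{1-2\rho}{1-\rho}\,\delta(2-\delta)\,\eps^2 .
\]
In particular, $\eps_1\le\eps$ whenever $\rho\le1/3$ and $\omega\le\delta\eps/5$.
\end{theo}

\textbf{Remark:} For $r>k$, the tail condition in \cite[Thm.~4.1]{SGNN} is $\sigma_{k+1}\le\mathcal O(\sqrt\delta)$. Any such condition must also scale with $\eps$, as ours does. Take $k=1$, $X=\diag(1,s)$ with $0<s<1$, and $E=\frac{s^2}{3}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $\delta=1$, and both $\eps$ and $\sigma_2$ tend to $0$ with $s$. Yet $\eps_1\ge\lambda_2\ge2s^2/3>\eps$.

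We can also characterize the matrices for which no input causes a loss.

\begin{prop}\label{iff}
Fix $P$ and $k$. Then $\eps_1\le\eps$ for all inputs of rank at most $k$ if and only if $P$ has no eigenvalue in the open interval $(0,\beta)$.
\end{prop}

\subsection{A Stack of Modules}

Iterating Theorem~\ref{one} would give the factor $(9/8)^L$. In fact each negative eigenvalue needs to be paid for only once.

\begin{theo}\label{deep}
Fix $P$, $X$ and widths $k_1,\dots,k_L$. For all sufficiently small $\xi>0$, rank-preserving forward training satisfies
\[
\ell(H_t)^2\le\eps^2+\nu^2+\tau_{\kappa_t}^2\le2\eps^2+\tau_{\kappa_t}^2\qquad(1\le t\le L).
\]
If all widths are at least $r$, then $\ell(H_t)\le\sqrt2\,\eps$ for all $t\le L$, and $\ell(H_t)\to\eps_t$ as $\xi\to0$.

Conversely, for every $L\ge2$ there are a GCN matrix and an input of rank $3$ with $\eps>0$ and $\eps_L^2\ge\bigl(2-\mathcal O(\frac{\log L}{L})\bigr)\eps^2$, whatever the widths.
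\end{theo}

This answers Q1, and it answers Q2 positively. Keeping the rank is essential, as the last theorem shows.

\begin{theo}\label{greedy}
Exact greedy training with width $k\ge r$ has the following properties.
\begin{enumerate}
\item[(i)] We always have $\hat\eps_L^2\le\eps^2+\min\{L\nu^2,r\beta^2\}\le(1+\min\{L,k\})\,\eps^2$.
\item[(ii)] For every integer $m\ge6$ there are a GCN matrix and an input of rank at most $2m$ such that $\hat\eps_L^2\ge\frac m{74}\,\eps^2>0$ for all $k\ge2m$ and $L\ge70m$.
\item[(iii)] For every $k$ and every $c<k+1$ there are a symmetric $P$ and an input of rank $k$ such that $\hat\eps_L^2>c\,\eps^2$ for all large $L$.
\end{enumerate}
\end{theo}

The worst-case value of $\hat\eps_L^2/\eps^2$ therefore has order $\min\{L,k\}$. On the graphs in (ii), Theorem~\ref{deep} gives $\eps_L^2\le2\eps^2$. Hence \emph{exact greedy training can be worse than end-to-end training by an unbounded factor, while an arbitrarily small clipping level closes the gap}. All proofs are in Section~\ref{proofs}.

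\section{Conclusion and Future Works}

We have determined how much reconstruction accuracy linear graph modules can be forced to lose. For sufficient width, the squared error grows by a factor of at most $9/8$ in one module and at most $2$ in a whole stack. Any further accumulation comes from the training rule, and it can be avoided without a backward pass.

Some questions remain open. We have not found the exact worst-case value of $\eps_L^2/\eps^2$ for a fixed $L\ge2$. The lower bounds in Theorem~\ref{greedy} concern exact minimizers, so they do not describe stochastic optimization or the backward phase of SGNN. Nonlinear modules and supervised losses are also outside our analysis.

\section{Proofs}\label{proofs}

\subsection{Lemmas for Proofs}

We use the Courant--Fischer principle, the interlacing inequality $\mu_i(\cS)\le\lambda_i$, and the trace inequality $\tr(MM')\le\sum_i\lambda_i(M)\lambda_i(M')$ for symmetric matrices with decreasingly ordered eigenvalues \cite{HJ}. Set $\mu_i^+(\cS)=0$ for $i>\dim\cS$, and define
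\[
g_k(\cS)=\sum_{i\le k}\mu_i^+(\cS)^2,\qquad g(\cS)=\sum_i\mu_i^+(\cS)^2 .
\]
By interlacing,
\begin{equation}\label{tail}
g(\cS)-g_k(\cS)\le\tau_k^2\qquad\text{if }\dim\cS\le r .
\end{equation}
The first lemma is standard (see, e.g., \cite{Dax}).

\begin{lemma}\label{fit}
If $\ran(H)\subseteq\cS$, then
\begin{equation}\label{vn}
\ell(H)^2\ge\|P\|^2-\sum_{i\le\mathrm{rank}(H)}\bigl(2\mu_i(\cS)\sigma_i(H)^2-\sigma_i(H)^4\bigr).
\end{equation}
The minimum of $\ell(H)^2$ over such $H\in\R^{n\times k}$ is $\|P\|^2-g_k(\cS)$. If $k\ge\dim\cS$, every minimizer has $HH^T=\sum_i\mu_i^+y_iy_i^T$, where $(\mu_i,y_i)$ are the Ritz pairs of $\cS$.
\end{lemma}

\begin{proof}
Write $HH^T=UMU^T$, with $U$ an orthonormal basis of $\cS$. Then $\ell(H)^2=\|P\|^2-2\tr(U^TPUM)+\|M\|^2$, and the trace inequality gives \eqref{vn}. The $i$-th summand is at most $(\mu_i^+)^2$. The matrix with columns $\sqrt{\mu_i^+}\,y_i$, $i\le k$, attains the resulting bound. If $k\ge\dim\cS$, then $M$ ranges over the whole PSD cone, and strict convexity makes the optimal $M$ unique.
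\end{proof}

Let $\cS_0=\ran(X)$. The possible values of $H_t$ are the $n\times k_t$ matrices with columns in $P\ran(H_{t-1})$. Therefore
\begin{equation}\label{formula}
\eps^2\ge\|P\|^2-g(\cS_0),\qquad
\eps_1^2=\|P\|^2-g_k(P\cS_0),\qquad
\eps_t^2\ge\|P\|^2-g(P^t\cS_0).
\end{equation}
The last relation is an equality if all widths are at least $r$, since the intermediate modules can then keep the whole range.

For $s>0$, let $N(\cS,s)$ be the number of Ritz values of $\cS$ that are at least $s$. By Courant--Fischer, it is the largest dimension of a subspace of $\cS$ on which the form $x^T(P-sI)x$ is nonnegative. The next lemma turns a scalar polynomial inequality into a statement about all Ritz values.

\begin{lemma}\label{transfer}
Let $t\ge1$, $s,s'>0$ and $c\ge0$. Suppose that
\[
q(\lambda)=\lambda^{2t}(\lambda-s')-c(\lambda-s)
\]
is negative at no more than $j$ eigenvalues of $P$, counted with multiplicity. Then $N(P^t\cS,s')\ge N(\cS,s)-j$ for every subspace $\cS$.
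\end{lemma}

\begin{proof}
Take a subspace of $\cS$ of dimension $N(\cS,s)$ on which $P-sI$ is nonnegative. Intersect it with the orthogonal complement of the eigenvectors at which $q$ is negative. The result $\mathcal F$ has dimension at least $N(\cS,s)-j$. For $x\in\mathcal F$ and $y=P^tx$,
\[
y^T(P-s'I)y=x^Tq(P)x+c\,x^T(P-sI)x\ge0 .
\]
Finally, $P^t$ is injective on $\mathcal F$, because $\ker P^t=\ker P$ and $x^TPx\ge s\|x\|^2$ on $\mathcal F$.
\end{proof}

\begin{lemma}\label{count}
For every subspace $\cS$ and every $t\ge1$:
\begin{enumerate}
\item[(a)] if $\mu_i^+(\cS)\ge\beta$, then $\mu_i^+(P^t\cS)\ge\mu_i^+(\cS)$;
\item[(b)] $g(P^t\cS)\ge g(\cS)-\nu^2$, with strict inequality if $\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s'=s$ and $c=s^{2t}$ in Lemma~\ref{transfer}. Then $q(\lambda)=(\lambda^{2t}-s^{2t})(\lambda-s)$, which is negative only for $\lambda<-s$. If $n_-(s)$ counts the eigenvalues below $-s$, we obtain
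\begin{equation}\label{counting}
N(P^t\cS,s)\ge N(\cS,s)-n_-(s).
\end{equation}
Part (a) is trivial if $\mu_i^+(\cS)=0$. Otherwise take $s=\mu_i(\cS)$, for which $n_-(s)=0$.

For (b), integrate \eqref{counting} against $2s\,ds$ on $(0,\infty)$, using $g(\cS)=\int2sN(\cS,s)\,ds$ and $\nu^2=\int2s\,n_-(s)\,ds$. Suppose that $\nu>0$, so that $\beta>0$. For all $s<\beta$ close enough to $\beta$,
\[
N(\cS,s)=N(\cS,\beta)\le N(P^t\cS,\beta)\le N(P^t\cS,s),
\]
while $n_-(s)\ge1$. So \eqref{counting} is strict on an interval.
\end{proof}

\begin{lemma}\label{scalar}
If $x,y\ge0$ and $w=1/((1+x)(1+y))$, then
\[
(1+x+y)(1-w)^2+9xy\,w^2\le\tfrac98(x+y).
\]
\end{lemma}

\begin{proof}
Fix $u=(x+y)/2$. Since $xy=1/w-1-2u$, the left side equals
\[
F(w)=1+2u+(7-4u)w-8(1+2u)w^2 .
\]
We have $w\ge w_0=(1+u)^{-2}$. On $[w_0,\infty)$,
\[
F'\le7-4u-\frac{16}{1+u}=11-\Bigl(4(1+u)+\frac{16}{1+u}\Bigr)\le-5 .
\]
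Hence $F(w)\le F(w_0)$. Direct expansion gives
\[
\tfrac94u-F(w_0)=\frac{u(u-1)^2(u^2+2u+9)}{4(1+u)^4}\ge0 .\qedhere
\]
\end{proof}

The last two lemmas move examples from general symmetric matrices to graphs.

\begin{lemma}\label{pad}
Suppose that $P=P'\oplus P''$ in some orthonormal basis, and that $X=X'\oplus X''$ with $X''X''^T=P''$. If all widths are at least $\mathrm{rank}(X)$, then $\eps$, $\eps_t$ and $\hat\eps_t$ are the same for $(P,X)$ as for $(P',X')$.
\end{lemma}

\begin{proof}
The claim for $\eps$ is clear. Put $\mathcal R=\ran(P'')$. For a subspace $\cS'$ of the first summand, $P(\cS'\oplus\mathcal R)=P'\cS'\oplus\mathcal R$. The Ritz pairs of $\cS'\oplus\mathcal R$ are those of $\cS'$ together with the positive eigenpairs of $P''$. The latter add $\|P''\|^2$ to both $g$ and $\|P\|^2$. Now use \eqref{formula} and \eqref{greedyrule}.
\end{proof}

\begin{lemma}\label{graph}
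Take $p$ disjoint cliques and join all their nodes to every node of a further clique of size $h$, called the hub. The GCN matrix of this graph has rank at most $p+1$ and at most one negative eigenvalue. If two non-hub cliques have the same size $s$, the difference of their indicator vectors is an eigenvector with eigenvalue $s/(s+h)$.

If $p=3$ and all three cliques have size $s$, the nonzero eigenvalues are $1,a,a,-b$, where $a=s/(s+h)$ and $b/a=2h/(h+3s)$. These ratios are dense in $(0,2)$.
\end{lemma}

\begin{proof}
The matrix $A+I$ has at most $p+1$ distinct rows. Let $e$ and $e'$ be the indicators of the hub and of its complement. Then $A+I$ is the sum of a PSD block-diagonal matrix with all-ones blocks and the matrix $ee'^T+e'e^T$, which has one negative eigenvalue. So $A+I$ has at most one negative eigenvalue, and $P$ is congruent to $A+I$. A difference $f$ of indicators as in the statement satisfies $(A+I)f=sf$ and $Df=(s+h)f$.

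In the last case we know the eigenvalues $1,a,a$. Since $\tr P=3a+h/(h+3s)$, the remaining one is $-b$ with $b=h/(s+h)-h/(h+3s)=2ha/(h+3s)$.
\end{proof}

We record a consequence. Let $P'$ be a $2\times2$ matrix with eigenvalues $a>0>-b$, where $b/a<2$, and let $X'$ be a nonzero vector. The ratio $\eps_t/\eps$ is unchanged by the scaling $(P',X')\mapsto(cP',\sqrt cX')$. By \eqref{formula}, it is continuous in $b$. Apply Lemma~\ref{pad} to the three-clique graphs, with $P''=\diag(1,a,0,\dots,0)$. This shows that \emph{every such ratio is a limit of ratios for GCN matrices with inputs of rank $3$ and widths at least $3$}.

\subsection{Proof of Theorem \ref{one}}

\begin{proof}
By \eqref{tail}, \eqref{formula} and Lemma~\ref{fit}, it suffices to find a PSD matrix $Y$ with range in $P\cS_0$ and $\|P-Y\|^2\le\frac98\eps^2$. If $\cS_0$ has no positive Ritz value, then $\eps\ge\|P\|$ and $Y=0$ works.

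Otherwise let $U$ be an orthonormal basis for the span of the Ritz vectors of $\cS_0$ with positive Ritz values. Complete it to an orthonormal basis of $\R^n$, in which
\[
P=\begin{pmatrix}G&B^T\\B&C\end{pmatrix},\qquad G\succ0 .
\]
Put $T=BG^{-1}$. After a rotation of $U$, we may assume that $T^TT=\diag(x_1,x_2,\dots)$. Every symmetric $Z$ then satisfies
\[
2\|TZ\|^2=\sum_{i,j}(x_i+x_j)Z_{ij}^2,\qquad \|TZT^T\|^2=\sum_{i,j}x_ix_jZ_{ij}^2 .
\]
Since $g(\cS_0)=\|G\|^2$, \eqref{formula} gives
\begin{equation}\label{before}
\eps^2\ge\|C\|^2+2\|B\|^2=\|C\|^2+\sum_{i,j}(x_i+x_j)G_{ij}^2 .
\end{equation}
Define
\[
M=(I+T^TT)^{-1}G(I+T^TT)^{-1},\qquad
Y=\begin{pmatrix}I\\T\end{pmatrix}M\begin{pmatrix}I&T^T\end{pmatrix}.
\]
The matrix $Y$ is PSD, and its range is $\ran(PU)\subseteq P\cS_0$. Also $M_{ij}=w_{ij}G_{ij}$, where $w_{ij}=1/((1+x_i)(1+x_j))$. Using $\|C-Z\|^2\le\frac98\|C\|^2+9\|Z\|^2$, we get
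\begin{align*}
\|P-Y\|^2&=\|G-M\|^2+2\|T(G-M)\|^2+\|C-TMT^T\|^2\\
&\le\tfrac98\|C\|^2+\sum_{i,j}\Bigl[(1+x_i+x_j)(1-w_{ij})^2+9x_ix_jw_{ij}^2\Bigr]G_{ij}^2 .
\end{align*}
By Lemma~\ref{scalar} and \eqref{before}, this is at most $\frac98\eps^2$.

In the stated example, $\|P\|^2=7$ and $\eps^2=6$. The vector $PX=(1,1)^T$ has Rayleigh quotient $1/2$, so $\eps_1^2=7-\frac14=\frac98\cdot6$. The eigenvalues are $(-1\pm\sqrt{13})/2$, so $b/a=(7+\sqrt{13})/6<2$. The observation after Lemma~\ref{graph} gives the claim for GCN matrices.
\end{proof}

\subsection{Proofs of Theorem \ref{threshold} and Proposition \ref{iff}}

\begin{proof}[Proof of Theorem \ref{threshold}]
Write $\mu_i=\mu_i(\cS_0)$. We claim that
\begin{equation}\label{claim}
2\mu_iz-z^2\le\mu_i^+(P\cS_0)^2\qquad\text{whenever }z>0\text{ and }z\ge\beta .
\end{equation}
By scaling we may take $z=1$, so that all eigenvalues of $P$ are at least $-1$. If $\mu_i\le1/2$, the claim is trivial. If $\mu_i\ge1$, it follows from Lemma~\ref{count}(a) and $2\mu_i-1\le\mu_i^2$.

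In the remaining case, write $\mu_i=(1+\phi^2)/2$ with $0<\phi<1$. Set
\[
\alpha=\frac{1+\phi}{2},\qquad c=\alpha(2-\alpha),\qquad s=\frac{\alpha}{2-\alpha}=\frac{1+\phi}{3-\phi}.
\]
Expansion verifies the two identities
\[
\lambda^2(\lambda-\phi)-c(\lambda-s)=(\lambda+1)(\lambda-\alpha)^2,\qquad
\mu_i-s=\frac{(1-\phi)^3}{2(3-\phi)} .
\]
The first lets us apply Lemma~\ref{transfer} with $t=1$, $s'=\phi$ and $j=0$. The second gives $N(\cS_0,s)\ge i$. Thus $N(P\cS_0,\phi)\ge i$, and $\mu_i^+(P\cS_0)^2\ge\phi^2=2\mu_i-1$. This proves \eqref{claim}.

Now apply \eqref{vn} to $H=X$. For $i\le o$, use \eqref{claim} with $z=\sigma_i^2$. For $o<i\le r$, bound the summand by $(\mu_i^+)^2\le(\lambda_i^+)^2$. This gives
\[
\eps^2\ge\|P\|^2-g_k(P\cS_0)-\tau_k^2=\eps_1^2-\tau_k^2 .
\]

For the converse, suppose that $P$ has unit eigenvectors $u_+,u_-$ with eigenvalues $a,-b$, where $0<a<b$. For small $\eta>0$, put
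\begin{equation}\label{bad}
\mu(\eta)=\frac{a-b\eta^2}{1+\eta^2}>0,\qquad X'=\sqrt{\mu(\eta)}\,\frac{u_++\eta u_-}{\sqrt{1+\eta^2}} .
\end{equation}
This input has $\eps^2=\|P\|^2-\mu(\eta)^2$. The Rayleigh quotient of $PX'$ is $\mu(b\eta/a)<\mu(\eta)$, so $\eps_1>\eps$.

Choose a three-clique graph with $1<b/a<c$, where $c$ is now the constant in the theorem. Use \eqref{bad} on the plane spanned by $u_+,u_-$, and extend the input by Lemma~\ref{pad}. The squared singular values of the extended input are $1,a,\mu(\eta)$, and $\eps^2=a^2+b^2-\mu(\eta)^2$. Hence $\eps/\sigma_3^2\to b/a<c$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iff}]
If $P$ has an eigenvalue $a\in(0,\beta)$, use \eqref{bad} with $b=\beta$. Otherwise, for $s>0$, take $t=1$, $s'=s$ and $c=\max\{s,\beta\}^2$ in Lemma~\ref{transfer}. Then $q(\lambda)=(\lambda^2-c)(\lambda-s)$. On $[-\beta,\infty)$ this is negative only when $s<\lambda<\beta$, and no eigenvalue lies there. Thus $N(P\cS_0,s)\ge N(\cS_0,s)$ for all $s>0$. It follows that $g(P\cS_0)\ge g(\cS_0)$, and \eqref{formula} gives $\eps_1\le\eps$.
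\end{proof}

\subsection{Proof of Theorem \ref{gain}}

\begin{proof}
Put $U=U_o$, $\mathcal U=\ran(U)$, $G=U^TPU$, $B=PU-UG$ and $\mu=(1-\rho)\sigma_o^2$. The Ritz values $\mu_i$ of $\mathcal U$ are at least $\mu>0$, and $\mu\ge\|E\|_2\ge\beta$. So $P\mathcal U$ has dimension $o$. By Lemma~\ref{count}(a), its Ritz values satisfy $\phi_i\ge\mu_i$.

Let $V$ be an orthonormal basis of $P\mathcal U$, and put $\tilde P=P+\beta I\succeq0$. Apply the trace inequality to $\tilde P^{1/2}VV^T\tilde P^{1/2}$ and $\tilde P^{1/2}UU^T\tilde P^{1/2}$. Since $(I-VV^T)PU=0$, it gives
\[
\sum_i(\phi_i+\beta)(\mu_i+\beta)\ge\|V^T\tilde PU\|^2
=\sum_i(\mu_i+\beta)^2+\|B\|^2-\beta^2\|(I-VV^T)U\|^2 .
\]
From $U=(PU-B)G^{-1}$ we get $\|(I-VV^T)U\|\le\|B\|/\mu$. Therefore
\[
\sum_i(\phi_i-\mu_i)(\mu_i+\beta)\ge(1-\beta^2/\mu^2)\|B\|^2 .
\]
Moreover, $\phi_i^2-\mu_i^2\ge2\mu_i(\phi_i-\mu_i)\ge\frac{2\mu}{\mu+\beta}(\phi_i-\mu_i)(\mu_i+\beta)$. Summing over $i$,
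\begin{equation}\label{energy}
g(P\mathcal U)-g(\mathcal U)\ge2\Bigl(1-\frac\beta\mu\Bigr)\|B\|^2\ge\frac{1-2\rho}{1-\rho}\cdot2\|B\|^2 .
\end{equation}

Since $\mathcal U$ is invariant under $XX^T$, we have $B=(I-UU^T)EU$. The matrix $Q$ acts as $1/2$ on $\mathcal U$ and as $-1/2$ on $\mathcal U^\perp$. Hence $\|EQ\|=\|QE\|=\eps/2$ and $\langle EQ,QE\rangle=\eps^2/4-\|B\|^2$. It follows that
\[
2\|B\|^2=\eps^2\sin^2(\theta_*/2)=\delta(2-\delta)\eps^2 .
\]
The matrix $UU^TX$ has error at most $\eps+\omega$, so $\|P\|^2-g(\mathcal U)\le(\eps+\omega)^2$. Since $o\le k$, we also have $\eps_1^2\le\|P\|^2-g(P\mathcal U)$. Together with \eqref{energy}, these prove the bound.

If $\rho\le1/3$ and $\omega\le\delta\eps/5$, the bound is at most $\bigl((1+\delta/5)^2-\delta/2\bigr)\eps^2\le\eps^2$.
\end{proof}

\subsection{Proof of Theorem \ref{deep}}

\begin{proof}
The span of $z_1,\dots,z_{\kappa_t}$ has $g$-value $g_{\kappa_t}(\cS_0)$. Lemma~\ref{count}(b), \eqref{tail} and \eqref{formula} give
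\begin{equation}\label{limit}
\|P\|^2-g(\cT_t)\le\|P\|^2-g_{\kappa_t}(\cS_0)+\nu^2\le\eps^2+\tau_{\kappa_t}^2+\nu^2 .
\end{equation}
The space $\cT_t$ does not depend on $\xi$, and $\ell(H_t)^2$ tends to the left side of \eqref{limit} as $\xi\to0$.

If $\nu>0$, the first inequality in \eqref{limit} is strict, so the claimed bound holds for small $\xi$. If $\nu=0$, then $P\succeq0$. Since $\cT_t\subseteq\ran(P)$, all Ritz values of $\cT_t$ are positive. Thus $\ell(H_t)^2$ equals its limit for small $\xi$. There are finitely many $t$, so one range of $\xi$ serves them all. The second bound in the theorem follows from \eqref{basic}. If all widths are at least $r$, then $\cT_t=P^t\cS_0$, and the limit is $\eps_t^2$ by \eqref{formula}.

For the converse, take $b=L^{1/(2L+1)}\in(1,2)$, $P=\diag(1,-b)$ and $X=(1,L^{-1/2})^T$. The vector $P^LX=(1,\pm b^{-1/2})^T$ has Rayleigh quotient $0$, so $\eps_L^2=1+b^2$. Since $b=1+\mathcal O(\log L/L)$,
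\[
\frac{\eps_L^2}{\eps^2}=\frac{1+b^2}{2/L+(b+1/L)^2}=2-\mathcal O\Bigl(\frac{\log L}{L}\Bigr).
\]
The observation after Lemma~\ref{graph} transfers this to GCN matrices with widths at least $3$. By \eqref{formula}, smaller widths cannot reduce $\eps_L$.
\end{proof}

\subsection{Proof of Theorem \ref{greedy}}

In this subsection $\cS_t$ denotes the range of the greedy output $H_t$. By \eqref{greedyrule}, it is spanned by the Ritz vectors of $P\cS_{t-1}$ with positive Ritz values. The following lemma shows that a single negative eigenvalue can remove all useful directions, one after another.

\begin{lemma}\label{collapse}
Let $P=\diag(-b,a_1,\dots,a_m)$, where $0<a_1<\dots<a_m<b$ and $a_{j+1}-a_j\ge\Delta>0$. Let $0<\zeta<\sqrt{a_1/b}$. There is an input of rank $m$ with $\eps^2\le b^2(1+4\zeta^2+\zeta^4)$ for which exact greedy training with any width $k\ge m$ gives $H_t=0$ whenever
\begin{equation}\label{time}
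(b/a_m)^t\ge\sqrt m\,\zeta^{-1}e^{4b/\Delta}(2b/a_1)^m .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The input.} Let $u_0,\dots,u_m$ be the coordinate vectors. Put $\gamma=\zeta e^{-4b/\Delta}$ and $v=\gamma u_0+u_1+\dots+u_m$. Let $p_1,\dots,p_m$ be the Lagrange basis polynomials for the nodes $a_1,\dots,a_m$. Then $p_j(P)v=u_j+c_ju_0$ with $c_j=\gamma p_j(-b)$, and
\[
\sum_j|c_j|\le\gamma\sum_{j=1}^m\frac{(2b/\Delta)^{m-1}}{(j-1)!\,(m-j)!}
=\gamma\,\frac{(4b/\Delta)^{m-1}}{(m-1)!}\le\zeta .
\]
Let $X$ have the columns $\sqrt{a_j}\,(u_j+c_ju_0)$. Then
\[
\eps^2=2\sum_ja_j^2c_j^2+\Bigl(b+\sum_ja_jc_j^2\Bigr)^2\le b^2(1+4\zeta^2+\zeta^4).
\]
For $x=\sum_jx_j(u_j+c_ju_0)$ we have $x^TPx\ge(a_1-b\zeta^2)\sum_jx_j^2$. So $P$ is positive definite on $\cS_0$. By construction, it is also positive definite on every later $\cS_t$.

\emph{Ritz values stay away from $-b$.} Let $x\in\cS_t$ and $y=Px$. Since $x^TPx\ge0$,
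\[
y_0^2=b^2x_0^2\le b\sum_{i\ge1}a_ix_i^2\le\frac b{a_1}\sum_{i\ge1}y_i^2 .
\]
Hence $y^T(P+bI)y\ge(a_1+b)\sum_{i\ge1}y_i^2\ge a_1\|y\|^2$. All Ritz values of $P\cS_t$ are therefore at least $a_1-b$. At most one of them is nonpositive, because $P$ is positive definite on a hyperplane.

\emph{The ranges are Krylov spaces.} Write $\mathcal K_l(w)=\mathrm{span}\{w,Pw,\dots,P^{l-1}w\}$, with $\mathcal K_0(w)=\{0\}$. The eigenvalues of $P$ are distinct, so this space has dimension $l$ if $l\le m$ and $w$ has no zero coordinate. We claim that
\begin{equation}\label{krylov}
\cS_t=\mathcal K_{m-j}(w_t),\qquad w_t=P^t\prod_{i=1}^j(P-\vartheta_iI)\,v,
\end{equation}
for some $j=j(t)\le m$ and some $\vartheta_i\in[a_1-b,0]$. This interval contains no eigenvalue of $P$, so such a $w_t$ has no zero coordinate.

The claim holds at $t=0$ with $j=0$. Assume it at time $t$, and put $l=m-j$. Then $P\cS_t=\mathcal K_l(Pw_t)$. If this space has no nonpositive Ritz value, it equals $\cS_{t+1}$. Otherwise it has exactly one Ritz pair $(\vartheta,y)$ with $\vartheta\le0$, and $\vartheta\ge a_1-b$. In this case $\cS_{t+1}$ is the orthogonal complement of $y$ in $\mathcal K_l(Pw_t)$.

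We now use the exact-shift argument of \cite{Sorensen}. For $x\in\mathcal K_{l-1}(Pw_t)$, the vector $(P-\vartheta I)x$ lies in $\mathcal K_l(Pw_t)$. It is orthogonal to $y$, because the Ritz residual $(P-\vartheta I)y$ is orthogonal to $x$. Thus $\mathcal K_{l-1}((P-\vartheta I)Pw_t)\subseteq\cS_{t+1}$. Both spaces have dimension $l-1$, which proves \eqref{krylov}.

\emph{Collapse.} Suppose that $\cS_t\ne\{0\}$. Then $w_t\in\cS_t$, so $w_t^TPw_t>0$. Since $b>a_m$, the modulus of the zeroth coordinate of $w_t$ is smaller than the norm of the remaining coordinates. By \eqref{krylov}, the zeroth coordinate has modulus at least $\gamma b^ta_1^j$. Each other coordinate has modulus at most $a_m^t(2b)^j$. Hence
\[
(b/a_m)^t<\sqrt m\,\gamma^{-1}(2b/a_1)^j ,
\]
which is incompatible with \eqref{time}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{greedy}]
(i) We have $\mu_i^+(\cS_t)=\mu_i^+(P\cS_{t-1})$ and $\hat\eps_L^2=\|P\|^2-g(\cS_L)$. Applying Lemma~\ref{count}(b) at each step gives $g(\cS_L)\ge g(\cS_0)-L\nu^2$. By Lemma~\ref{count}(a), a Ritz value that starts at or above $\beta$ never decreases. Each of the others contributes at most $\beta^2$ to $g(\cS_0)$. So we also have $g(\cS_L)\ge g(\cS_0)-r\beta^2$. Now use \eqref{formula} and \eqref{basic}.

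(ii) In Lemma~\ref{graph}, take a hub of size $h=6m$ and two cliques of each size $m+1,\dots,2m$. Then $P$ has the eigenvalues
\[
a_j=\frac{m+j}{7m+j}\in\Bigl(\frac17,\frac14\Bigr]\quad(1\le j\le m),
\qquad\text{with}\quad a_{j+1}-a_j\ge\Delta=\frac{3}{32m}.
\]
There are $n_0=3m^2+m\ge18m$ nodes outside the hub. Let $\Sigma$ be the sum of the squared sizes of all cliques, including the hub. Then $\Sigma\le2mn_0+36m^2\le4mn_0$. Let $f$ equal $-1$ on the hub and $1$ elsewhere. The Rayleigh quotient of $P$ at $D^{1/2}f$ is
\[
\frac{f^T(A+I)f}{f^TDf}=\frac{\Sigma-12mn_0}{\Sigma+12mn_0}\le-\frac12 .
\]
So $P$ has exactly one negative eigenvalue $-b$, and $1/2\le b\le1$.

In an eigenbasis, $P=\diag(-b,a_1,\dots,a_m)\oplus P''$, where $P''\succeq0$ has rank at most $m$. Apply Lemma~\ref{collapse} to the first summand with $\zeta=1/3$. This is allowed because $a_1/b>1/7$. Extend the input by Lemma~\ref{pad}, so that its rank is at most $2m$.

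We have $b/a_m\ge2$. For $m\ge6$, the logarithm of the right side of \eqref{time} is at most
\[
\tfrac12\ln m+\ln3+\tfrac{128}{3}m+m\ln14<46m<70m\ln2 .
\]
Thus for $L\ge70m$ the output vanishes on the first summand, and $\hat\eps_L^2=b^2+\sum_ja_j^2\ge m/49$. On the other hand, $0<b^2\le\eps^2\le118/81<3/2$. The ratio is at least $m/74$.

(iii) Apply Lemma~\ref{collapse} with $m=k$ and $b=1$. For all large $L$,
\[
\frac{\hat\eps_L^2}{\eps^2}\ge\frac{1+\sum_ja_j^2}{1+4\zeta^2+\zeta^4}.
\]
This exceeds $c$ when the distinct numbers $a_j$ are close enough to $1$ and $\zeta$ is small enough.
\end{proof}

\end{document}
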